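\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{Randomized Zero-Suppressed Computation:\\
Pseudorandom Generators for Whole Computation Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A zero-suppressed branching program accepts only if its path meets every
input variable of value 1. Its output thus depends on the whole path, whereas
pseudorandom generators for small space are designed to preserve the
distribution of the last node. We prove a general lifting theorem for tests
of the whole path. Let $f$ be any Boolean function. From a generator of seed
length $r$ that fools the projections of $f$ with error a polylogarithmic
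factor below $\varepsilon$, we construct a generator of seed length
$O((r+1)\log T\log(wT/\varepsilon))$ that $\varepsilon$-fools $f$ applied to
the path of any ordered read-once program of length $T$ and width $w$.
It follows unconditionally that bounded-error zero-suppressed logarithmic
space, with one-way access to the coins, is contained in deterministic space
$O(\log^4 n\log\log n)$. This class contains {\sf BPL} and a gap version of
counting for CNF formulas. For constant-depth tests, we also obtain
polylogarithmic seed length when the coins are read once in an arbitrary
adaptive order. To do so, we extend Braverman's theorem from independent bits
to all finite Markov chains.
\end{abstract}

\section{Introduction}

Minato~\cite{Min93} introduced zero-suppressed binary decision diagrams (ZDDs)
to represent families of sets. Their output rule has two conditions: the
computation path must end at the 1-sink, and it must meet every variable of
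value 1. Morizumi~\cite{Mor16} proposed to study this rule as a mode of
computation, alongside randomized and quantum computation. He asked for which
other models it is meaningful, and whether it leads to a new complexity class.
His reason to expect new behavior was that the state of the computation
includes the set of variables met so far, which is too large for logarithmic
space.

This hidden memory becomes a serious obstacle in the presence of randomness.
A deterministic computation can be replayed to see whether it met a given
variable. A small-space randomized computation cannot, because its coins are
gone. We call the resulting uniform bounded-error class {\sf ZBPL}. It combines two
basic derandomization problems. One is {\sf BPL}, for which Nisan~\cite{Nis92}
constructed a pseudorandom generator. The other is approximate counting for
CNF formulas~\cite{LV96}, for which generators follow from bounded
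independence~\cite{Baz09,Raz09,DETT10}. Neither result applies directly.
A zero-suppressed program can compute the parity of its coins, and it can also
compute functions that need exponentially large ordered branching programs.

The question behind this is more general. A small-space machine reads random
bits once and leaves a long record, and a test $f$ then examines the record.
If we can fool $f$ alone, can we fool the combination? We prove three results.

Firstly, our main theorem answers yes for every class of tests closed under
projections, that is, under substitution of constants and literals
(Theorem~\ref{thm:lift}). The coins must be read in a fixed order, and each bit
of the record must be determined by one step of the machine. The seed length
grows by two logarithmic factors. The construction is Nisan's generator with
a pseudorandom shift at every node of its recursion tree. It uses the given
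generator as a black box, so the known generators for constant-depth circuits,
low-degree polynomials and polytopes all extend to computation paths
(Corollary~\ref{cor:classes}).

Secondly, we obtain a generator of seed length $O(\log^4 n\log\log n)$ and
error $1/n$ for polynomial-size zero-suppressed programs that read their coins
once and in order. Hence {\sf ZBPL} is contained in deterministic space
$O(\log^4 n\log\log n)$ (Theorem~\ref{thm:zs}). We know of no earlier generator
of polylogarithmic seed length for these programs.

Thirdly, we remove the restriction on the order when the test has constant
depth. Every distribution that fools ordinary read-once programs with
sufficiently small quasipolynomial error also fools polynomial-size
constant-depth circuits applied to their paths (Theorem~\ref{thm:free}).
This rests on an extension of Braverman's theorem~\cite{Bra10}, which says
that polylogarithmic independence fools such circuits. Its analog for two
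arbitrary distributions with equal small marginals is false, even for the OR
function~\cite{BIVW16} and even for quite simple sources~\cite{BDF22}. We show
that it is true whenever one of the two distributions is a finite Markov chain
(Theorem~\ref{thm:markov}). No mixing assumption is needed. The closest work
known to us is that of Chandrasekaran, Gaitonde, Moitra and
Vasilyan~\cite{CGMV26}. They use samplers to transfer low-degree approximations
from independent variables to graphical models with strong spatial mixing, and
we use a transfer of the same kind.

\section{Preliminaries} \label{sec:pre}

Logarithms are to base 2, and error parameters lie in $(0,1/2]$.
A distribution {\em $\varepsilon$-fools} a function if the expectation of the
function is within $\varepsilon$ of its expectation under the uniform
distribution. A generator $G:\{0,1\}^r\to\{0,1\}^T$ fools a function if its
output on a uniform seed does. It is {\em explicit} if it is computable in time
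polynomial in the parameters.

A {\em branching program} is an acyclic graph with a start node and with sinks
labeled 0 or 1. Every other node queries a variable and has one outgoing edge
for each answer. Its {\em size} is the number of nodes. It is {\em read-once}
if no path queries a variable twice, and {\em ordered} if the indices of the
queried variables strictly increase along every path.

Circuits have AND and OR gates of unbounded fan-in. Their size counts wires,
and negations do not count toward depth. A {\em projection} of
$f:\{0,1\}^M\to\{0,1\}$ to $T$ variables is obtained by replacing every
argument with a constant or with a literal of $z_1,\ldots,z_T$.
A variable may be used any number of times.

We use explicit generators with the following seed lengths. Each outputs $T$
bits and has error $\gamma$.
\begin{enumerate}
\item[(G1)] CNF formulas with $m$ clauses:
$O(\log T+\log^2(m/\gamma)\log\log(m/\gamma))$. This is a small-bias
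generator, computable in space linear in its seed length~\cite{DETT10}.
\item[(G2)] Circuits of size $m\ge T$ and constant depth $d\ge3$:
$O(\log^{d-1}m\,\log(m/\gamma)\log\log m)$~\cite{Lyu22}.
\item[(G3)] Polynomials of degree $d$ over $\mathbb F_2$:
$O(d\log T+d2^d\log(1/\gamma))$~\cite{Vio09}.
\item[(G4)] Intersections of $m$ halfspaces:
$\mathrm{poly}(\log m,1/\gamma)\log T$~\cite{OST22}.
\item[(G5)] Read-once branching programs of size $m\ge T$, in any adaptive
order: $\mathrm{polylog}(m/\gamma)$~\cite{CLTW23}.
\end{enumerate}
In (G5), one first pads the program, at polynomial cost, so that every path
queries every variable exactly once; see~\cite[Section~4.3]{Mor16}.

Tal~\cite{Tal17} proved that there is a constant $c$ such that every function
$g$ computed by a circuit of size $M\ge2$ and depth $d$ has Fourier tail
\begin{equation} \label{eq:tal}
\sum_{|U|\ge k}\widehat g(U)^2\le 2\cdot2^{-k/(c\log M)^{d-1}}.
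\end{equation}

We also use the Efron--Stein decomposition~\cite[Chapter~8]{OD14}.
A bounded function $F$ of independent variables $R=(R_t)$ is the sum of the
mutually orthogonal functions
\[
F_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\,\E[F\mid R_U].
\]
If $R'$ agrees with $R$ on a set $A$ and is resampled independently elsewhere,
then
\begin{equation} \label{eq:es}
\E[F(R)F(R')]=\sum_{S\subseteq A}\E F_S^2.
\end{equation}

\section{Randomized Zero-Suppressed Branching Programs}

We define the model, and then give two examples which show what
zero-suppression adds to a randomized program.

\subsection{Definitions}

A {\em randomized zero-suppressed branching program} (RZBP) of size $s$ is a
branching program with $s$ nodes, input variables $x_1,\ldots,x_n$, and at most
$s$ coin variables. Input variables may be queried freely. Each coin is queried
at most once on every path. The program accepts if its path ends at a 1-sink
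and queries every input variable of value 1. No such condition is imposed on
the coins.

An RZBP is {\em ordered} if the indices of the coins increase along every
path. A distribution on the coins {\em fools} an RZBP if it fools the
acceptance function for every fixed input $x$.

Let {\sf ZBPL} be the class of promise problems solved with error at most $1/3$
by logspace-uniform families of polynomial-size ordered RZBPs. We regard
{\sf BPL} and {\sf DSPACE} as promise classes too. Querying all input variables
at the end disables zero-suppression~\cite[Lemma~4.1]{Mor16}, so
${\sf BPL}\subseteq{\sf ZBPL}$.

\subsection{Gaps}

\begin{proposition} \label{prop:cnf}
The following problem is in {\sf ZBPL}: given an $n$-bit encoding of a CNF
formula followed by $n$ ones, decide whether the fraction of satisfying
assignments is at least $2/3$ or at most $1/3$.
\end{proposition}

\begin{proof}
The program first queries all bits of the encoding, and all padding bits whose
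index exceeds the number of clauses. It then tosses one coin for each variable
of the formula. After each toss, it scans the formula and queries the $j$th
padding bit whenever this coin satisfies clause $j$. Finally it goes to the
1-sink. Only counters and the current coin are stored. The program accepts
exactly when the coins satisfy every clause.
\end{proof}

The next example shows that a very good generator for ordinary programs may
fail on zero-suppressed ones. De et al.~\cite{DETT10} proved a bound of a
similar form for small-bias distributions.

\begin{proposition} \label{prop:gap}
Let $m\ge4$ be a power of two and $1\le k\le m/2$. There is a distribution that
fools every ordered branching program of size $s$, for every $s$, with error
$s(m-1)^{-k/2}$, but changes the acceptance probability of an ordered RZBP of
size $O(m^3)$ on some input by $(2k)^{-k}/4$.
\end{proposition}

\begin{proof}
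The coins encode $u_1,\ldots,u_m,v_1,\ldots,v_m\in[m]$, in this order.
The input variables are $x_{i,a}$ for $i,a\in[m]$, and all have value 1.
After reading $u_i$, the program queries $x_{i,a}$ for every $a\ne u_i$, and it
does the same after reading $v_i$. It accepts exactly when
$N=|\{i:u_i=v_i\}|$ is zero.

Under uniform coins, $\pi_j=\Pr[N=j]\ge1/(4\cdot2^j j!)$ for $j\le m/2$. Put
$\theta=(2k)^{-k}/4$, and let $\varphi(j)=\theta(-1)^j\binom kj/\pi_j$ for
$j\le k$ and $\varphi(j)=0$ otherwise. Then $|\varphi|\le1$ and
$\E\varphi(N)=0$. Thus $1+\varphi(N)$ is a probability density, and it raises
$\Pr[N=0]$ by $\theta$.

The conditional expectation, given $N$, of a polynomial of degree less than $k$
in the bits $[u_i=v_i]$ is a polynomial of degree less than $k$ in $N$. Its
$k$th finite difference vanishes, so $\varphi(N)$ is orthogonal to it. Hence
the orthonormal expansion of $\varphi(N)$ has the form
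\[
\varphi(N)=\sum_{|S|\ge k}c_S\prod_{i\in S}\frac{m[u_i=v_i]-1}{\sqrt{m-1}},
\qquad |c_S|\le1.
\]
The kernel $\prod_{i\in S}(m[u_i=v_i]-1)$ is the orthogonal projection onto the
Efron--Stein component $S$. Therefore
$|\E[\varphi(N)A(u)B(v)]|\le(m-1)^{-k/2}$ for all Boolean functions $A,B$.
An ordered program of size $s$ is a sum of at most $s$ such products
$A(u)B(v)$, one for each node at which it can finish reading $u$.
\end{proof}

For $k=\lfloor\log m/\log\log m\rfloor$, the error on ordinary polynomial-size
programs is superpolynomially small, while the error on the RZBP is inverse
polynomial.

\section{Generators for Computation Paths}

We prove the lifting theorem, apply it to ordered RZBPs, and then turn to
arbitrary orders.

\subsection{Ordered branching programs}

A {\em layered program} of length $T$ and width $w$ over an alphabet $\Sigma$
has a set $V$ of at most $w$ states, a start state $u_0$, and maps
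$\delta_t:V\times\Sigma\to V$. On input $\sigma_1,\ldots,\sigma_T$, it passes
through the states $u_t=\delta_t(u_{t-1},\sigma_t)$.
An {\em observation} is a bit that is a function of $(u_{t-1},\sigma_t)$ for a
single $t$. For $f:\{0,1\}^M\to\{0,1\}$, an {\em $f$-test} is a function
\[
F(\sigma_1,\ldots,\sigma_T)=f(y_1,\ldots,y_M),
\]
where $y_1,\ldots,y_M$ are observations of one layered program. A step may
supply any number of observations.

We begin with two lemmas. In both, $G$ is a generator that $\gamma$-fools every
projection of $f$ to $T$ variables. We identify $\Sigma=\{0,1\}^b$ with the
field $\mathbb F_{2^b}$. Let $Z\in\Sigma^T$ be obtained from $b$ independent
outputs of $G$, where the $j$th bit of $Z_i$ is the $i$th bit of the $j$th
output.

\begin{lemma} \label{lem:blocks}
Suppose that each of $y_1,\ldots,y_M$ is a Boolean function of at most one of
$z_1,\ldots,z_T\in\Sigma$. Then $Z$ fools $f(y_1,\ldots,y_M)$ with error
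$b\gamma$.
\end{lemma}

\begin{proof}
Replace the $b$ outputs of $G$ by uniform strings, one at a time. When all
strings but one are fixed, each $y_a$ depends on at most one bit of the
remaining string. The function is then a projection of $f$, so each
replacement changes its expectation by at most $\gamma$.
\end{proof}

For a map $h:\Sigma\to\Sigma$, shifts $z\in\Sigma^T$ and $N\le T$, define
$D_{h,z}:\Sigma^N\to\Sigma^{2N}$ by
\[
D_{h,z}(\sigma_1,\ldots,\sigma_N)=
(\sigma_1,\,h(\sigma_1)+z_1,\,\ldots,\,\sigma_N,\,h(\sigma_N)+z_N).
\]
We take $h(\sigma)=\alpha\sigma+\beta$ with independent uniform
$\alpha,\beta\in\Sigma$, so the values of $h$ are uniform and pairwise
independent.

The next lemma is the main step. If $\sigma$ is held fixed, changing one shift
can change the entire rest of the path. However, it hardly changes the
distribution of the states between the pairs. We can therefore hold these
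states fixed instead, and then each shift affects only its own pair.

\begin{lemma} \label{lem:half}
Let $F$ be an $f$-test of length $2N$ and width $w$ over $\Sigma$, where
$N\le T$. If $\sigma\in\Sigma^N$ is uniform and $\sigma,h,Z$ are independent,
then $D_{h,Z}(\sigma)$ fools $F$ with error $b\gamma+N\sqrt{w/2^b}$.
\end{lemma}

\begin{proof}
Group the steps into $N$ consecutive pairs. Let $P_i(u,v)$ be the probability
that pair $i$ leads from $u$ to $v$ on two independent uniform symbols.
Let $Q_i^{h,z}(u,v)$ be the fraction of $a\in\Sigma$ for which
$(a,h(a)+z_i)$ does so.

Fix $z$. As in Nisan's hash mixing lemma, $Q_i^{h,z}(u,v)$ is an average of
$2^b$ pairwise independent indicators. Its mean over $h$ is $P_i(u,v)$, and its
variance is at most $2^{-b}P_i(u,v)$. By the Cauchy--Schwarz inequality, for
every $i$ and $u$,
\begin{equation} \label{eq:mix}
\E_h\sum_v|Q_i^{h,z}(u,v)-P_i(u,v)|
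\le\sum_v\sqrt{2^{-b}P_i(u,v)}\le\sqrt{w/2^b}.
\end{equation}

For fixed $h$ and $z$, consider the following experiment.
\begin{enumerate}
\item Starting from $v_0=u_0$, sample states $v_1,\ldots,v_N$ with transition
matrices $Q_i^{h,z}$.
\item Independently for each $i$, choose $\sigma_i$ uniformly from
\[
\Sigma_i(z_i)=\{a:\text{pair $i$ leads from $v_{i-1}$ to $v_i$ on }
(a,h(a)+z_i)\}.
\]
If this set is empty, put $\sigma_i=0$.
\item Compute the observations of pair $i$ by running it from $v_{i-1}$ on
$(\sigma_i,h(\sigma_i)+z_i)$. Apply $f$ to all the observations.
\end{enumerate}
Let $A(h,z)$ be the expected output. Steps 1 and 2 sample a uniform
$\sigma\in\Sigma^N$, by first sampling the states that it produces and then
sampling $\sigma$ conditionally on them. Hence
$A(h,z)=\E_\sigma F(D_{h,z}(\sigma))$.

Let $B(h,z)$ be the expected output when $P_i$ replaces $Q_i^{h,z}$ in Step 1.
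Couple the two chains step by step, maximally as long as they agree. This gives
\[
|A(h,z)-B(h,z)|\le
\frac12\sum_{i=1}^N\sum_u p_{i-1}(u)\sum_v|Q_i^{h,z}(u,v)-P_i(u,v)|,
\]
where $p_{i-1}$ is the distribution of $v_{i-1}$ in the $P$-chain. Since
$p_{i-1}$ does not depend on $h$, inequality~(\ref{eq:mix}) yields
\begin{equation} \label{eq:ab}
\E_h|A(h,z)-B(h,z)|\le\frac N2\sqrt{w/2^b}\qquad\text{for every }z.
\end{equation}

In the experiment for $B$, all random choices can be made before $z$ is known.
Fix $h$ and sample the $P$-chain. Then, for every $i$ and every possible shift
$\zeta\in\Sigma$, independently choose a symbol $\sigma_i(\zeta)$ from
$\Sigma_i(\zeta)$ as in Step 2. On input $z$, use the symbols $\sigma_i(z_i)$.
Once the states and these tables are fixed, every observation of pair $i$ is a
function of $z_i$ alone. Applying Lemma~\ref{lem:blocks} and averaging, we get
\[
|\E B(h,Z)-\E B(h,U)|\le b\gamma,
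\]
where $U\in\Sigma^T$ is uniform and independent of $h$. Two applications
of~(\ref{eq:ab}) now give
\[
|\E A(h,Z)-\E A(h,U)|\le b\gamma+N\sqrt{w/2^b}.
\]
Finally, $D_{h,U}(\sigma)$ is uniform on $\Sigma^{2N}$, so $\E A(h,U)$ is the
expectation of $F$ on a uniform input.
\end{proof}

\begin{theorem} \label{thm:lift}
Let $T=2^L\ge2$ and $b=\lceil\log(4wT^2/\varepsilon^2)\rceil$. From any
$G:\{0,1\}^r\to\{0,1\}^T$, one can construct a generator $G^*$ with $T$ output
bits and seed length
\[
b+Lb(r+2)=O\bigl((r+1)\log T\,\log(wT/\varepsilon)\bigr)
\]
that has the following property. For every Boolean function $f$, if $G$ fools
all projections of $f$ to $T$ variables with error $\varepsilon/(2Lb)$, then
$G^*$ $\varepsilon$-fools every $f$-test of length $T$ and width $w$ over
$\{0,1\}$.

If $G$ is explicit, so is $G^*$. If $G$ is computable in space $O(r+\log T)$,
then $G^*$ is computable in space linear in its seed length.
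\end{theorem}

\begin{proof}
Start with one uniform symbol of $\Sigma=\{0,1\}^b$. Apply $D_{h,Z}$ for $L$
rounds, with independent $h$ and $Z$ in each round. Output the first bit of each
of the $T$ resulting symbols. A round uses $2b$ seed bits for $h$ and $br$ for
$Z$.

Put $\gamma=\varepsilon/(2Lb)$. We claim that the string obtained after $j$
rounds fools every $f$-test of length $2^j$ and width $w$ over $\Sigma$ with
error
\[
jb\gamma+2^j\sqrt{w/2^b}.
\]
For $j=0$, the string is uniform. For $j\ge1$, let $F$ be such a test and fix
$h,Z$ of round $j$. Merging the two steps of each pair shows that
$F\circ D_{h,Z}$ is an $f$-test of length $2^{j-1}$ and width $w$, with the same
$f$. By induction, replacing the input of round $j$ with a uniform string costs
at most $(j-1)b\gamma+2^{j-1}\sqrt{w/2^b}$. Averaging over $h,Z$ and applying
Lemma~\ref{lem:half} proves the claim.

For $j=L$, the error is at most $\varepsilon/2+\varepsilon/2$. A test over
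$\{0,1\}$ is a test over $\Sigma$ that uses only the first bit of each symbol,
so $G^*$ fools it.

To compute an output bit, follow its branch of the recursion tree and keep
only the current symbol. Each round takes at most one evaluation of $h$ and $b$
output bits of $G$. This gives the time and space bounds.
\end{proof}

\begin{corollary} \label{cor:classes}
Let $\lambda=\log(mwT/\varepsilon)$, where $m,T\ge2$. For each class below,
there is an explicit generator of the stated seed length that
$\varepsilon$-fools all $f$-tests of length $T$ and width $w$ over $\{0,1\}$
with $f$ in the class.
\begin{itemize}
\item Circuits of size $m$ and constant depth $d\ge3$:
$O(\lambda^{d+2}\log\lambda)$.
\item Polynomials of degree $d$ over $\mathbb F_2$: $O(d2^d\lambda^3)$,
with $m=2$.
\item Intersections of $m$ halfspaces: $\mathrm{poly}(\lambda/\varepsilon)$.
\end{itemize}
\end{corollary}

\begin{proof}
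Each class is closed under projections. Pad $T$ to a power of two, and apply
Theorem~\ref{thm:lift} to (G2), (G3) or (G4) with
$\gamma=\Omega(\varepsilon/\lambda^2)$.
\end{proof}

For example, a quadratic test can compute the parity of the number of pairs of
times at which the program is in the same state. An intersection of halfspaces
can check that the number of visits to every state lies in a prescribed
interval.

\subsection{Ordered zero-suppressed branching programs}

\begin{theorem} \label{thm:zs}
There is an explicit generator of seed length
$O(\log^4(s/\varepsilon)\log\log(s/\varepsilon))$ that $\varepsilon$-fools every
ordered RZBP of size $s$. Moreover,
\[
{\sf BPL}\subseteq{\sf ZBPL}\subseteq{\sf DSPACE}(\log^4 n\log\log n).
\]
\end{theorem}

\begin{proof}
Fix an input $x$. We may assume that every input variable of value 1 labels a
node, since otherwise the program always rejects. Let $T$ be a power of two
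with $s\le T<2s$.

We form a layered program whose states are the coin nodes and the sinks. It
starts at the first such node reached on input $x$. At step $t$, if the current
node queries coin $t$, it follows the corresponding edge and continues through
input nodes to the next coin node or sink. Otherwise it stays where it is.
Since the RZBP is ordered, the final state is its sink.

Whether step $t$ queries $x_j$ is an observation, and so is whether the final
state is a 1-sink. Acceptance is a CNF formula in these observations. It has
one clause for the sink, and one clause for each variable of value 1 that was
not queried before the first step. Its projections are CNF formulas with at
most $s+1$ clauses. Theorem~\ref{thm:lift} and (G1) give the generator, which
is computable in space linear in its seed length.

For a problem in {\sf ZBPL}, take $\varepsilon=1/10$ and enumerate the seeds.
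For each seed, run the program once to find its sink, and once for each $j$
with $x_j=1$ to check that $x_j$ is queried. Nodes and coins are recomputed when
needed. Accept if a majority of the seeds pass all the checks.
\end{proof}

\subsection{Read-once programs in arbitrary order}

Lemma~\ref{lem:half} needs to know which coins are read consecutively. For
constant-depth tests, a different argument avoids this need.

Let $X=(X_1,\ldots,X_T)$ be a Markov chain on a set $V$ of $s$ states, where
$s,T\ge2$. Its transitions may depend on time. A {\em path circuit} is a circuit
each of whose inputs has the form $[X_t\in V']$ for some $t$ and
$V'\subseteq V$. A {\em box} is a set $V_1\times\cdots\times V_T\subseteq V^T$,
and its {\em degree} is the number of $t$ with $V_t\ne V$.
A {\em box polynomial} is a linear combination of indicators of boxes. Its
degree is the largest degree of these boxes, and its {\em norm} is the sum of
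the absolute values of the coefficients. Under multiplication, degrees are
subadditive and norms are submultiplicative.

The following lemma uses a midpoint sampler, as in L\'evy's construction of
Brownian motion. Its reduction from general product spaces to the Boolean cube
is in the spirit of Blais, O'Donnell and Wimmer~\cite{BOW10}.

\begin{lemma} \label{lem:approx}
Let $f$ be a path circuit of size at most $M\ge2$ and depth $d$. There is a box
polynomial $p$ of degree at most $3k$ and norm at most $(sT)^{O(k)}$ such that
$\E(f(X)-p(X))^2\le\delta$, where
\[
k=O\bigl((c\log M)^{d-1}\log T\,\log(T/\delta)\bigr).
\]
\end{lemma}

\begin{proof}
By repeating the last state, assume that $T=2^L$, and add a constant $X_0$.
Time $T$ forms level 0 and has parent 0. For $1\le\ell\le L$, level $\ell$
consists of the odd multiples $t$ of $2^{L-\ell}$ below $T$. Such a $t$ has
parents $t^\pm=t\pm2^{L-\ell}$.

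For each $t$ and each choice of states at its parents, partition $[0,1)$ into
intervals whose lengths are the conditional probabilities of the values of
$X_t$. If the parent states have probability zero, use any partition. Take
independent uniform $R_1,\ldots,R_T\in[0,1)$. Level by level, let $X_t$ be the
state whose interval contains $R_t$. By the Markov property, the states of one
level are independent given the earlier levels, and each depends only on its
parents. So $X$ has the correct distribution. The sampler has two properties.

\begin{enumerate}
\item[(a)] Each $X_u$ depends on at most one $R_t$ of each level. Indeed, for
$t\ne T$, induction on the levels shows that $R_t$ affects only times in the
open interval $(t^-,t^+)$. These intervals are disjoint within a level.
\item[(b)] The values of $R$ that produce a given path form a product of
intervals. Thus, given $X$, the $R_t$ are independent, and $R_t$ is uniform on
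an interval determined by the states at $t$ and its parents.
\end{enumerate}

Put $F(R)=f(X(R))$, and let $\Lambda$ be a level. Draw two independent values
of $R_t$ for each $t\in\Lambda$, and one value for every other $t$. Let
$z\in\{0,1\}^\Lambda$ select between the two values, and let $g(z)$ be the
resulting value of $F$. By (a), $g$ is a projection of the circuit, so it
satisfies~(\ref{eq:tal}). By~(\ref{eq:es}), $\E[g(z)g(z')]$ is the sum of
$\E F_S^2$ over the sets $S$ such that $z$ and $z'$ agree on $S\cap\Lambda$.
Taking Fourier coefficients gives
\[
\E\,\widehat g(U)^2=\sum_{S:\,U\subseteq S\cap\Lambda}
2^{-|S\cap\Lambda|}\,\E F_S^2.
\]
At least half of the subsets of a set of size at least $k_0$ have size at least
$k_0/2$. Hence
\[
\sum_{|S\cap\Lambda|\ge k_0}\E F_S^2
\le2\,\E\sum_{|U|\ge k_0/2}\widehat g(U)^2\le\frac{\delta}{L+1}
\]
for an integer $k_0=O((c\log M)^{d-1}\log(T/\delta))$. Put $k=(L+1)k_0$. Summing
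over the levels gives $\sum_{|S|>k}\E F_S^2\le\delta$.

Now define
\[
p(X)=\sum_{|S|\le k}\E[F_S(R)\mid X].
\]
Since $F$ is a function of $X$, Jensen's inequality gives
$\E(f(X)-p(X))^2\le\delta$. By (b), each summand is the average of $F_S$ over a
product of intervals determined by at most $3k$ states. We define it to be zero
if one of the intervals is empty. It is bounded in absolute value by $2^k$, so
it is a box polynomial of norm at most $2^ks^{3k}$. There are at most $(T+1)^k$
summands.
\end{proof}

With this lemma in place of the usual Fourier approximation, we can follow
Braverman's argument~\cite{Bra10}.

\begin{theorem} \label{thm:markov}
There is a constant $C$ with the following property. Let $X$ be a Markov chain
as above, let $f$ be a path circuit of size at most $M\ge2$ and depth $d\ge1$,
and put $k=\log^{Cd}(MsT/\varepsilon)$. Let $Y$ be any random element of $V^T$
such that
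\[
|\Pr[X\in B]-\Pr[Y\in B]|\le2^{-k}
\]
for all boxes $B$ of degree at most $k$. Then
$|\E f(X)-\E f(Y)|\le\varepsilon$.
\end{theorem}

\begin{proof}
Put $\lambda=\log(MsT/\varepsilon)$, and write the circuit with OR and NOT
gates. For each OR gate and each $0\le i\le\lceil\log M\rceil$, choose
$O(\lambda)$ independent random subsets of its input wires, including each wire
with probability $2^{-i}$. If $j$ wires are true and $2^{i-1}<j\le2^i$, such a
subset contains exactly one true wire with probability at least $1/(2e)$.

Let $H$ indicate that some OR gate has value 1, but none of its subsets contains
exactly one true wire. For each fixed element of $V^T$, we can make this
probability at most $\varepsilon/8$. We can therefore fix the subsets so that
\[
\E H(X)+\E H(Y)\le\varepsilon/4.
\]
The function $H$ is a path circuit of size $\mathrm{poly}(M,\lambda)$ and depth
$d+O(1)$.

Replace each negation by $1-y$, and each OR gate by
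$1-\prod_J(1-\sum_{j\in J}y_j)$, where $J$ ranges over its $O(\lambda^2)$
subsets. This gives a box polynomial $p$ that equals $f$ wherever $H=0$.
By induction on the depth, its degree is $\lambda^{O(d)}$ and its norm is at
most some $K=2^{\lambda^{O(d)}}$. In particular, $|p|\le K$ everywhere.

By Lemma~\ref{lem:approx}, there is a box polynomial $q$ with
$\E(H(X)-q(X))^2\le(\varepsilon/(16K))^2$. Put
\[
u=p(1-q),\qquad W=1-(1-u)^2.
\]
Then $W$ has degree $\lambda^{O(d)}$ and norm $2^{\lambda^{O(d)}}$. For large
$C$, the hypothesis gives $|\E W(X)-\E W(Y)|\le\varepsilon/2$.

We have $W\le f+H$ everywhere, because $W\le1$, and $W=0$ when $f=H=0$.
The Boolean function $v=f(1-H)=p(1-H)$ satisfies
$\E(u(X)-v(X))^2\le(\varepsilon/16)^2$. Since
\[
W-v=2(1-v)(u-v)-(u-v)^2,
\]
we get $\E W(X)\ge\E v(X)-\varepsilon/4$. Combining these bounds,
\[
\E f(Y)\ge\E W(Y)-\E H(Y)
\ge\E f(X)-\E H(X)-\E H(Y)-\frac{3\varepsilon}4
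\ge\E f(X)-\varepsilon.
\]
The same argument for $1-f$ gives the opposite inequality.
\end{proof}

We return to RZBPs of size $s\ge2$, with no restriction on the order. Fix an
input, and let $X_t$ be the node reached after $t$ moves, for $1\le t\le s$.
A sink is repeated once it is reached. Under uniform coins, $X$ is a Markov
chain, since every coin query is new.

\begin{theorem} \label{thm:free}
There is a constant $C'$ with the following property. Let $\mu$ be a
distribution on the coins that $\eta$-fools every read-once branching program of
size at most $3s^2$.
\begin{enumerate}
\item If $\log(1/\eta)\ge\log^{C'd}(Ms/\varepsilon)$, then $\mu$
$\varepsilon$-fools every path circuit of size at most $M\ge2$ and depth
$d\ge1$, applied to the path of any RZBP of size $s$ on any input.
\item If $\eta\le(\varepsilon/s)^{C'\log^3s}$, then $\mu$ $\varepsilon$-fools
every RZBP of size $s$.
\end{enumerate}
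For ordered RZBPs, it suffices that $\mu$ fools ordered programs.
In particular, there is an explicit generator of seed length
$\mathrm{polylog}(s/\varepsilon)$ for all RZBPs of size $s$.
\end{theorem}

\begin{proof}
The event that the path lies in a box $V_1\times\cdots\times V_s$ is computed by
a read-once program of size at most $3s^2$ on the coins. To construct it, take
one copy of each node for each time, reject at the copies outside $V_t$, accept
at the remaining copies of time $s$, and bypass the input nodes according to
$x$. This preserves the order of the coins. Thus $\mu$ changes the probability
of every box by at most $\eta$, and the first statement follows from
Theorem~\ref{thm:markov}.

For the second statement, we adapt Razborov's proof~\cite{Raz09} of Bazzi's
theorem; see also~\cite{DETT10}. As before, assume that each input variable of
value 1 labels a node. Rejection is a union of $m\le s+1$ boxes, since the path
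either ends outside the 1-sinks or avoids all nodes of some variable of value 1.
Let $A_1,\ldots,A_m$ be their indicators, and put
\[
g_j=\prod_{i\le j}(1-A_i)=1-\sum_{i\le j}A_ig_{i-1}\qquad(0\le j\le m).
\]
Then $g_m$ indicates acceptance, and each $g_j$ is a path circuit of depth 2 and
size $O(s^2)$. Apply Lemma~\ref{lem:approx} with $\delta=\varepsilon/(2m^3)$ to
obtain approximations $p_j$ of $g_j$ with norm $(s/\varepsilon)^{O(\log^3s)}$.
Define
\[
P_j=1-\sum_{i\le j}A_ip_{i-1},\qquad U_j=P_j^2,\qquad
W=1-\sum_{i\le m}A_iU_{i-1}.
\]
Wherever $g_j=1$, we have $P_j=1$. Hence $U_j-g_j=(P_j-g_j)^2\ge0$ everywhere,
and so $W\le g_m\le U_m$ everywhere.

Under uniform coins, the Cauchy--Schwarz inequality gives
$\E(U_j-g_j)\le m^2\delta$. It follows that both $\E(U_m-g_m)$ and $\E(g_m-W)$
are at most $m^3\delta=\varepsilon/2$. The norms of $W$ and $U_m$ are
$(s/\varepsilon)^{O(\log^3s)}$. For large $C'$, passing to $\mu$ changes their
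expectations by at most $\varepsilon/2$. This proves the second statement.
The explicit generator is (G5).
\end{proof}

Thus Nisan's generator itself fools ordered RZBPs when its error is set small
enough, at the cost of a longer seed than in Theorem~\ref{thm:zs}.
By Proposition~\ref{prop:gap}, the exponent $C'\log^3s$ in the ordered version
cannot be replaced by a constant.

\section{Conclusions and Open Problems}

Zero-suppression gives a small-space program a large memory that it can write
but not read. We have shown that this memory can be handled with
polylogarithmically many random bits, as long as each coin is read once.
For a fixed reading order, the same holds for any final test of the record
whose projections have a generator of polylogarithmic seed length at the error
required by Theorem~\ref{thm:lift}.

We have not separated {\sf ZBPL} from {\sf BPL}. The following questions remain.
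\begin{itemize}
\item Is {\sf ZBPL} equal to {\sf BPL}? By Proposition~\ref{prop:cnf}, equality
would put the gap counting problem for CNF formulas in {\sf BPL}.
\item Can the exponent 4 in Theorem~\ref{thm:zs} be lowered to 2, the exponent
in Nisan's generator and in (G1)?
\item Does Theorem~\ref{thm:lift} have an analog for arbitrary reading orders
and arbitrary $f$?
\item Is there a quantum version, in which the record consists of measurement
outcomes? Both of our proofs condition on intermediate states, which would
disturb a quantum computation.
\end{itemize}

\end{document}
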